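# Robust Phase Retrieval From O(d) Deterministic Measurements by Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a real or complex signal in dimension $d$ from corrupted magnitude-only measurements when the measurement vectors are fixed rather than random. We give three efficiently checkable conditions on their Gram matrix. Under these conditions, spectral initialization followed by a trimmed Gerchberg–Saxton iteration converges linearly for all but an $\exp(-d^{\Omega(1)})$ fraction of signals. The conditions allow $O(d)$ measurements, and they hold for a constant number of defocused diffraction patterns. The convergence rate and the noise amplification are absolute constants. The only restriction on the outliers is that the corrupted measurement vectors carry a small constant share of the energy in every direction. For every such design, this allows exact recovery from a constant fraction of randomly located outliers with adversarial values.

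## 1 Introduction

Phase retrieval asks for a signal $\theta_\star\in\mathbb F^d$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, given the magnitudes
$$y_i=|x_i^*\theta_\star|,\qquad i\in[n].$$
The global phase is lost, so error is measured by $\operatorname{dist}(\theta,\theta_\star)=\min_{|\omega|=1}|\omega\theta-\theta_\star|$. In the robust problem, some of the $y_i$ are replaced by arbitrary numbers.

Barik, Krishna and Tan (2024) analyze a method that alternates between fitting the signal and discarding suspicious measurements. For real Gaussian covariates $x_i$, a vanishing corruption proportion $\epsilon$ and a least-squares oracle, their bound on the error is $\tilde O(\sqrt\epsilon)$. Their analysis, like most of the theory, relies on random covariates, which instruments rarely provide. A standard optical experiment records diffraction patterns at a few known defocus settings (Gonsalves, 1982), so its covariates are deterministic. We show that alternating minimization needs no randomness in the covariates.

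- **Exact recovery for fixed designs.** For every design satisfying three Gram-matrix conditions, an oracle-free algorithm recovers nearly all signals with $n=O(d)$ (Theorem 1). To our knowledge, this is the first dimension-free convergence guarantee for the Gerchberg–Saxton method on a deterministic design of linear size, even without outliers.
- **One condition on the outliers.** The corrupted covariates need only have small operator norm. For any $\epsilon n$ adversarial corruptions, whether or not they meet this condition, a variant achieves error $O(\sqrt{\epsilon\log(1/\epsilon)})$ (Theorem 2).
- **Explicit designs.** A constant number of defocused diffraction patterns suffices. With up to order $n/\sqrt d$ adversarial outliers, recovery takes nearly linear time (Corollary 1). This order cannot be improved in general for these designs.

**Notation.** We write $|v|$ for the Euclidean norm and $\|A\|$ for the operator norm. For $a\in\mathbb F^n$, let $\langle a\rangle=\frac1n\sum_i a_i$ and $\|a\|_p=\langle|a|^p\rangle^{1/p}$. The fraction of indices satisfying a condition is $\mu\{\cdot\}$. Products and functions of such vectors are entrywise.

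We rescale each measurement so that $|x_i|^2=d$, and put
$$(Xv)_i=x_i^*v,\qquad X^*a=\frac1n\sum_i a_ix_i,\qquad \rho_{ij}=\frac{x_i^*x_j}{d}.$$
Finally, $Z$ is a standard Gaussian in $\mathbb F$ with $\mathbb E|Z|^2=1$, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=1$.

## 2 Approaches to the Phase Retrieval Problem

### Random Designs

For Gaussian covariates, guarantees are known for convex relaxation (Candès et al., 2013) and for the alternating minimization of Gerchberg and Saxton (1972). See Netrapalli et al. (2013) and, with $O(d)$ measurements, Waldspurger (2018).

Coded diffraction patterns use independent random masks (Candès et al., 2015; Huang and Li, 2026; Cai et al., 2026). These results cover any fixed signal, with a number of masks that grows with $d$. Chen, Fannjiang and Liu (2018) prove local convergence with one or two patterns, without a dimension-free rate or basin.

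Closest in spirit is Dudeja and Bakhshizadeh (2022). They take a Gaussian signal and a randomly subsampled Hadamard matrix, and prove universality for a fixed number of steps of linearized message passing. Their result does not cover nonlinear iterations or exact recovery.

### Deterministic Designs

Suitable frames of order $d^2$ vectors permit linear reconstruction (Balan et al., 2009). Designs with $O(d)$ vectors have been built together with special decoders (Iwen et al., 2016; Bodmann and Hammen, 2017), but their noise bounds deteriorate with the dimension. Gross, Krahmer and Kueng (2015) show that sampling from a 2-design can require order $d^2$ measurements for worst-case signals. We avoid such obstructions by fixing the design and averaging over the signal, as Tropp (2008) does in sparse approximation.

## 3 Fixed Designs With Corruptions

**Definition 1 (Strong corruption model).** Knowing $X$ and $\theta_\star$, an adversary chooses $S\subseteq[n]$ and a noise vector $\eta$ that vanishes on $S$. We observe $y\ge0$ with $y_i=|x_i^*\theta_\star|+\eta_i$ for $i\notin S$. The entries in $S$ are arbitrary.

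Intensity data reduce to this form by taking square roots of positive parts.

For Gaussian covariates, exact recovery from a constant fraction of outliers is known (Zhang et al., 2016; Hand and Voroninski, 2016; Duchi and Ruan, 2019). Huang, Li and Xu (2023) find the thresholds of least absolute deviations, and Das and Batra (2026) also allow corrupted covariates. Proposition 1 of Barik et al. does not conflict with these results, because its proof compares the laws of a single measurement.

For a fixed design, the size of $S$ does not determine the damage. Define the *leverage* of $u\in[0,1]^n$ and of a set $S$ by
$$\operatorname{lev}(u)=\|X^*\operatorname{diag}(u)X\|=\max_{|v|=1}\langle u|Xv|^2\rangle,\qquad \operatorname{lev}(S)=\operatorname{lev}(1_S).$$
Leverage is subadditive, and taking traces gives $\operatorname{lev}(S)\ge|S|/n$. The same quantity governs erasure-robust frames (Fickus and Mixon, 2012).

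Our running example is the *defocus design*. Let $L\ge2$, let every prime factor of $d$ exceed $L$, and take the $n=Ld$ vectors
$$x_{l,j}(s)=\exp\big(2\pi\mathrm i\,(ls^2+js)/d\big),\qquad l\in[L],\quad j,s\in\mathbb Z_d.\tag{1}$$

**Proposition 1 (Obstructions).**

1. If $X^*X=I$ and $\operatorname{lev}(S)=1$, there is a $v\ne0$ such that $\theta$ and $\theta+v$ give the same data outside $S$, for every $\theta$.
2. For design (1) with $d=p^2$ and $p$ prime, some set of $n/\sqrt d$ measurements has leverage $1$.
3. For design (1), all $d$ coordinate vectors give the same data.

Thus some bound on the leverage is needed, and some signals must be excluded.

**Problem 1.** Can an efficient algorithm recover nearly all signals, exactly and stably, from $O(d)$ fixed measurements whenever $\operatorname{lev}(S)$ is below a constant?

We answer this affirmatively.

## 4 Alternating Minimization Algorithm

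### 4.1 Geometry of the design

**Definition 2.** The design $X$ is *$(\lambda,B)$-regular* if the following hold.

- **(D1)** $\|X^*X-I\|\le\lambda$.
- **(D2)** $\frac dn\big\|(|\rho_{ij}|^2-\frac1d)_{i,j}\big\|\le\lambda$. If $\mathbb F=\mathbb C$, also $\frac dn\|(\rho_{ij}^2)_{i,j}\|\le\lambda$.
- **(D3)** $\frac1n\sum_{i\ne j}d^2|\rho_{ij}|^4\le B$ for every $j$.

The first part of (D2) is a spectral gap of the kind used in frame scaling (Kwok et al., 2019). It excludes designs that split into blocks whose relative phase cannot be observed. The second part excludes the conjugation ambiguity. Condition (D3) says that correlations have their natural size $d^{-1/2}$ in fourth moment.

**Definition 3.** A random vector $\theta$ in the unit ball of $\mathbb F^d$ is *$(\lambda,M)$-diffuse* for $X$ if the following hold.

- $\theta=\Phi(\gamma)$, where $\gamma$ is a real standard Gaussian vector and $\Phi$ is $M/\sqrt d$-Lipschitz.
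- $\theta$ and $-\theta$ have the same law.
- Each $x_i^*\theta$ is within distance $\lambda$ of $Z$ in the 1-Wasserstein metric.

Section 7 shows that this covers a uniformly random direction, for every design. It also covers any fixed image with bounded pixels behind one random phase screen.

### 4.2 Filtering the corrupted measurements

Trimming usually removes the $k$ largest residuals (Bhatia et al., 2015; Barik et al., 2024). We allow any compact family $\mathcal U\subseteq[0,1]^n$ of trimming weights with small leverage. Choosing weights by a convex program at every step is an idea also used in semi-random recovery (Kelner et al., 2023).

**Algorithm 1: TRIM-GS**

**Input:** $X$, $y$, $\mathcal U$.

1. Set $\nu=\operatorname{median}(y)/\operatorname{median}(|Z|)$ and $\hat f_i=\min(y_i/\nu,1)$.
2. Let $\theta_0$ be $\nu$ times a leading unit eigenvector of $X^*\operatorname{diag}(\hat f)X$.
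3. For $t=0,1,\dots$, set $r=y-|X\theta_t|$, choose $u\in\arg\min_{u\in\mathcal U}\langle(1-u)r^2\rangle$, and update
$$\theta_{t+1}=\theta_t+X^*\big((1-u)\,r\operatorname{sgn}(X\theta_t)\big).$$

When $X^*X=I$ and the weights are binary, step 3 is exact alternating minimization between the signal and the pair of phases and outliers. With $\mathcal U=\{0\}$ it is the Gerchberg–Saxton iteration.

## 5 Main Theoretical Results

**Theorem 1.** For all $B,M\ge1$ there are $c,\lambda_0,d_0>0$ with the following property. Let $d\ge d_0$, let $X$ be $(\lambda_0,B)$-regular, and let $\theta_\star$ be any positive multiple of a $(\lambda_0,M)$-diffuse vector. With probability at least $1-\exp(-d^{1/11})$ over the signal, Algorithm 1 satisfies
$$\operatorname{dist}(\theta_t,\theta_\star)\le0.96^{\,t}\,|\theta_\star|+50\|\eta\|_2\qquad\text{for all }t\ge0.\tag{2}$$
This holds simultaneously for all compact families
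$$\mathcal U\subseteq\mathcal U_c:=\{u\in[0,1]^n:\operatorname{lev}(u)\le c\}$$
and all corruptions with $1_S\in\mathcal U$ and $\|\eta\|_\infty\le c|\theta_\star|$.

We make four remarks.

1. Regular designs exist with $n=O(d)$, which is the optimal order.
2. Taking $\mathcal U=\mathcal U_c$ handles every $S$ with $\operatorname{lev}(S)\le c$. The trimming step is then a semidefinite program. Solving it to a small additive accuracy $\delta^2$ adds $O(\delta)$ to (2), so the algorithm runs in polynomial time. By Proposition 1, $c$ cannot be replaced by $1$.
3. If all sets of size at most $k$ have leverage at most $c$, let $\mathcal U$ consist of their indicators. Trimming is then a sort. Relative accuracy $\delta$ takes $O(\log(d/\delta))$ sorts and applications of $X$ and $X^*$, including a randomly started power method for step 2.
4. We have not estimated $c$, $\lambda_0$ or $d_0$. The oversampling constant produced by the proof is large.

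A convex initialization handles noise that is small only on average.

**Theorem 2.** There is an $R=R(B,M)$ such that the following holds. Replace the matrix in step 2 by a maximizer of
$$\Xi(W)=\frac1n\sum_i\hat f_i\min(x_i^*Wx_i,R)\qquad\text{over }W\succeq0,\ \operatorname{tr}W=1.$$
Then Theorem 1 holds under the weaker assumption $\|\eta\|_2\le c|\theta_\star|$.

Moreover, there are $c',C$ depending on $B,M$ with the following property. Fix $\epsilon\in[d^{-3/4},c']$, cap the responses at $C\nu\sqrt{\log(1/\epsilon)}$, and run this variant with $\mathcal U=\{0\}$. With the same probability, for every corruption of at most $\epsilon n$ responses, the limiting error is $O\big(\sqrt{\epsilon\log(1/\epsilon)}\big)|\theta_\star|$.

For $\epsilon<d^{-3/4}$, Theorem 1 and Proposition 3 below give exact recovery.

## 6 Proof Sketch of Theorem 1

The algorithm is scale equivariant, so we take $\theta_\star=\theta$ to be the diffuse vector and write $z=X\theta$. An event holds *typically* if its probability is at least $1-\exp(-c'd^{1/10})$ once $\lambda$ is small enough and $d$ is large enough. These thresholds and $c'>0$ may depend only on $B$, $M$, and the tolerance and test function in the statement. *Dyadic* means a power of two.

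We need to show that, for every $v\perp\theta$, the entries of $Xv$ behave as if they were independent of those of $z$. A direct net argument fails. The signal has only $d$ degrees of freedom, so a deviation of size $\delta$ has probability about $\exp(-\delta^2d)$, while a net has $\exp(Cd)$ points. We treat large and moderate entries of $Xv$ separately. Complete proofs are in Appendix A.

### 6.1 Large Entries

The first lemma concerns only the design.

**Lemma 1.** For each dyadic $\tau\ge2$ there is a random finite set $\mathcal N_\tau\subset\mathbb F^n$ with $\log|\mathcal N_\tau|\le Cd\tau^{-5/2}\log\tau$ that has the following property. For every $|v|\le1$ and $\beta\in(0,1)$ there are numbers $p_\tau\ge0$ with
$$\sum_{\tau\ge\tau_0}p_\tau\le\beta+\frac dn+\frac C{\beta\tau_0}\qquad(\tau_0\ge2),$$
such that for each $\tau$, with probability at least $1/2$, some $\hat w\in\mathcal N_\tau$ satisfies $\tau^2\mu\{|Xv-\hat w|>4\tau\}\le p_\tau$.

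Concentration at height $\tau$ has an exponent of order $d\tau^{-2}$, which exceeds this entropy. The errors are summable over $\tau$, so no logarithm is lost.

**Lemma 2.** Let $G:\mathbb F^2\to\mathbb R$ be bounded and Lipschitz, with $|G(z,w)|\le C|w|^4$ and $\mathbb EG(Z,w)=0$ for all $w$. For every $\delta>0$ there is a dyadic $T$ such that, typically,
$$\sum_{\text{dyadic }\sigma\ge T}\sigma^2\,\big|\langle G(z,Xv/\sigma)\rangle\big|\le\delta\qquad\text{for all }|v|\le1.$$

### 6.2 Moderate Entries

Call $f:\mathbb F\to\mathbb R$ *admissible* if it is smooth, even, constant outside a compact set, and satisfies $\mathbb Ef(Z)=0$.

**Lemma 3.** For admissible $f$ and $\delta>0$, typically $|\langle f(z)(\operatorname{Re}Xv)^2\rangle|\le\delta|v|^2$ for all $v\perp\theta$.

Lemma 2 lets us replace the square by a cosine. We then smooth $v$ with Gaussian noise much larger than $v$, which reduces its entropy to a small multiple of $d$. This adapts Aden-Ali's (2025) PAC-Bayesian proof of an inequality of Latała (2006).

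### 6.3 Convergence to the Ground Truth

The error caused by using the wrong phases is measured by
$$D(z,w)=\big||z|\operatorname{sgn}(z+w)-z\big|^2\quad(w\ne-z),\qquad D(z,-z)=4|z|^2.$$

**Lemma 4.** There is an $r_0=r_0(B,M)>0$ such that, typically, $\langle D(z,Xv)\rangle\le0.9|v|^2$ for all $v\perp\theta$ with $|v|\le r_0$.

By Lemma 4, the clean iteration contracts toward $\theta$ on a ball of constant radius. By Lemma 3, the initialization lies in that ball. Outliers and trimming change the contraction factor by $O(\sqrt c)$.

## 7 Constructing Regular Designs

**Proposition 2 (Designs and signals).**

1. Design (1) is $(L^{-1}+d^{-1/2},1)$-regular. Any $L$ real mutually unbiased bases are $(L^{-1},1)$-regular over $\mathbb R$.
2. Independent real spherical or Rademacher covariates are $(\lambda,4)$-regular with probability $1-O_\lambda(1/d)$ when $n\ge C_\lambda d$.
3. For every $X$ and large $d$, some $(\lambda,1)$-diffuse vector has a uniformly distributed direction.
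4. Let $\mathbb F=\mathbb C$ and let all entries of the $x_i$ have modulus one. Fix a unit vector with entries of modulus at most $K/\sqrt d$, and multiply its entries by independent uniform phases. For $d\ge d_0(\lambda,K)$, the result is $(\lambda,\sqrt{2\pi}K)$-diffuse.

**Proposition 3 (Sets of small leverage).**

1. Under (D3), $\operatorname{lev}(S)\le d/n+B^{1/4}\sqrt d\,(|S|/n)^{3/4}$. For design (1), $\operatorname{lev}(S)\le1/L+\sqrt d\,|S|/n$, and $j$ whole patterns have leverage $j/L$.
2. Let $X$ be $(\lambda,B)$-regular, and let $S$ contain each index independently with probability $p$. For every $\delta>0$, typically $\operatorname{lev}(S)\le p+\delta$.
3. For the designs in Proposition 2(2), with probability at least $1-2e^{-d}$, all sets of size $k$ have leverage at most $C(d+k\log(en/k))/n$.

Combining these with Theorem 1 and subadditivity gives the following.

**Corollary 1.** For every $K\ge1$ there are $L$ and $c_1>0$ such that the following holds for design (1) and large $d$. Let the signal be as in Proposition 2(3) or 2(4), and let $\eta=0$. With probability at least $1-2\exp(-d^{1/11})$, Algorithm 1 with $\mathcal U=\mathcal U_c$ converges linearly to the signal despite arbitrary values on the union of

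- any $c_1n/\sqrt d$ measurements,
- any $c_1L$ whole patterns, and
- a random set containing each index independently with probability $c_1$.

If only the first kind is present, trimming by sorting reaches relative accuracy $\delta$ in $O(d\log d\cdot\log(d/\delta))$ arithmetic operations.

For real Gaussian covariates, normalize the rows and use rotation invariance. Theorem 1 then recovers any fixed signal from $O(d)$ measurements with a constant proportion of strong corruptions, by sorting and without an oracle.

## 8 Conclusion

Trimmed alternating minimization recovers nearly all signals from any regular design. It uses the optimal order of measurements, is stable uniformly in the dimension, and tolerates any corruption of small leverage. It remains open to find the smallest sufficient number of defocused patterns, and to determine whether random initialization works for fixed designs.

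## Appendix A: Proof of Theorem 1

Throughout, $C$ depends only on $B$, $M$ and the test function. The symbol $o(1)$ denotes a quantity that tends to zero as $\lambda\to0$ and $d\to\infty$, uniformly over designs and signal laws, with the other parameters fixed. By (D1), $\|Xv\|_2^2\le2|v|^2$. The diagonal entries in (D2) give $d/n\le2\lambda$. We use the auxiliary results of Appendix B, which do not depend on this appendix.

### A.1 Proof of Lemma 1

Let $Q_j\in\mathbb F^n$ have entries $d\rho_{ij}$ for $i\ne j$ and $0$ for $i=j$. Put $Qb=\frac1n\sum_jb_jQ_j$. Then $XX^*=Q+\frac dnI$, and (D3) says that $\|Q_j\|_4^4\le Bd^2$.

*Sparse representation.* Let $b_\tau$ attain
$$V(\tau)=\min_{b\in\mathbb F^n}\ \tfrac12|v-X^*b|^2+\tau\|b\|_1+\tfrac\beta2\|b\|_2^2.$$
Since $0\le V\le1/2$, we have $\|b_\tau\|_1\le1/(2\tau)$ and $\|b_\tau\|_2^2\le1/\beta$. Using $b_\tau$ as a competitor gives $V(\tau/2)\le V(\tau)-\frac\tau2\|b_\tau\|_1$. By telescoping, $\sum_\tau\tau\|b_\tau\|_1\le1$.

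The optimality condition gives $|Xv-Qb_\tau-(\beta+d/n)b_\tau|\le\tau$ entrywise. By Markov's inequality,
$$\tau^2\mu\{|Xv-Qb_\tau|>2\tau\}\le(\beta+d/n)\,\tau\|b_\tau\|_1.$$
It therefore suffices to find $\hat w\in\mathcal N_\tau$ with
$$\tau^2\mu\{|Qb_\tau-\hat w|>2\tau\}\le C/(\beta\tau).\tag{3}$$

*The case $\tau>d^{2/5}$.* Take $\mathcal N_\tau=\{0\}$. Then $\|Qb_\tau\|_4^4\le Bd^2/\tau^4\le B\tau$, which implies (3).

*The case $\tau\le d^{2/5}$.* Put $N=d\tau$ and $m=\lceil d\tau^{-5/2}\rceil\le2d\tau^{-5/2}$. Draw independent uniform indices $j_1,\dots,j_N$. Let $\mathcal N_\tau$ consist of all averages of $m$ points, with repetition, from
$$\mathcal A=\{(4/\tau)\zeta Q_{j_k}:k\le N,\ \zeta\in\{0,\pm1,\pm\mathrm i\}\cap\mathbb F\}.$$
Then $|\mathcal N_\tau|\le\binom{4N+m}{m}\le(C\tau^{7/2})^m$, as required.

Write $b=b_\tau$ and $\tilde w=\frac1N\sum_kb_{j_k}Q_{j_k}$. Since $\|Q_j\|_2^2\le\sqrt B\,d$,
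$$\mathbb E\|\tilde w-Qb\|_2^2\le\frac{\sqrt B\,d\,\|b\|_2^2}N\le\frac{\sqrt B}{\beta\tau}.$$
With probability at least $1/2$, both $\|\tilde w-Qb\|_2^2\le4\sqrt B/(\beta\tau)$ and $\frac1N\sum_k|b_{j_k}|\le2/\tau$ hold. The second inequality puts $\tilde w$ in the convex hull of $\mathcal A$.

Following Maurey's method (Pisier, 1981), average $m$ independent points of $\mathcal A$ with mean $\tilde w$. The fourth-moment bound for independent sums, applied in each coordinate, yields a $\hat w\in\mathcal N_\tau$ with
$$\|\hat w-\tilde w\|_4^4\le\frac{CBd^2}{\tau^4m^2}\le CB\tau.$$
Markov's inequality, applied to the two errors, proves (3). ∎

### A.2 Proof of Lemma 2

Write $w=Xv$. For $a\in(0,1)$, summing geometric series gives
$$\sum_\sigma\sigma^2\mu\{|w|\ge a\sigma/2\}\le\frac C{a^2},\qquad\sum_\sigma\sigma^2\big\langle|w/\sigma|^4\,1_{|w|\le2a\sigma}\big\rangle\le Ca^2.\tag{4}$$

*Truncation and centering.* Let $\tilde G$ be $G$ times a Lipschitz cutoff that is $0$ for $|w|\le a$ and $1$ for $|w|\ge2a$. Define the random functions
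$$G_i(\cdot)=\tilde G(z_i,\cdot)-\mathbb E\tilde G(z_i,\cdot).$$
They are uniformly bounded and $C_a$-Lipschitz, and they vanish on $|w|\le a$. The subtracted mean is at most $C\lambda$ in absolute value and also vanishes there. Put
$$Y_\sigma(w)=\frac{\sigma^2}n\sum_iG_i(w_i/\sigma).$$
By (4), the sum in the lemma is at most $Ca^2+C_a\lambda+\sum_{\sigma\ge T}|Y_\sigma(w)|$.

Fix a dyadic $\kappa\le a/8$. Apply Lemma 1 with $\tau=\kappa\sigma$ and $\beta=\kappa^3/3$. For large $T$ and small $\lambda$, we have $\sum_{\sigma\ge T}p_{\kappa\sigma}\le\kappa^3$ for every $v$. Each approximant $\hat w_\sigma$ supplied by Lemma 1 is then *thin*, meaning
$$\mu\{|\hat w_\sigma|\ge a\sigma\}\le(8a^{-2}+\kappa^{-2})\sigma^{-2}.$$

Consider an index where $|w-\hat w_\sigma|\le4\kappa\sigma$. The two values of $G_i$ differ by at most $C_a\kappa$, and both vanish unless $|w_i|\ge a\sigma/2$. The other indices form a fraction at most $p_{\kappa\sigma}/(\kappa\sigma)^2$. Hence, for any choice of approximants,
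$$\sum_{\sigma\ge T}|Y_\sigma(w)-Y_\sigma(\hat w_\sigma)|\le C_a\kappa+C\kappa^{-2}\sum_{\sigma\ge T}p_{\kappa\sigma}\le C_a\kappa.\tag{5}$$

*Concentration.* For a fixed thin $\hat w$, the variable $Y_\sigma(\hat w)$ is centered. By Cauchy–Schwarz, it is $C_{a,\kappa}\sigma$-Lipschitz in $\theta$. So (12) gives
$$\mathbb P\big(|Y_\sigma(\hat w)|>\sigma^{-1/8}\big)\le2\exp(-c_{a,\kappa}d\sigma^{-9/4}).\tag{6}$$

Draw $\mathcal N_{\kappa\sigma}$ independently of $\theta$. Call it *bad* if some thin element has $|Y_\sigma|>\sigma^{-1/8}$. If $\kappa\sigma>d^{2/5}$, the set is $\{0\}$ and is never bad. Otherwise $d\sigma^{-9/4}\ge\kappa^{9/4}d^{1/10}$. For large $T$, the entropy $Cd(\kappa\sigma)^{-5/2}\log\sigma$ is at most half the exponent in (6). The joint probability of being bad is thus at most $2\exp(-c'd^{1/10})$.

By Markov's inequality and a union bound over $O(\log d)$ scales, $\theta$ typically has the following property: at each scale, the conditional probability that $\mathcal N_{\kappa\sigma}$ is bad is less than $1/2$.

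Fix such a $\theta$ and any $v$. At each scale, some realization of $\mathcal N_{\kappa\sigma}$ contains an approximant and is not bad. By (5), the sum in the lemma is at most
$$Ca^2+C_a(\lambda+\kappa)+CT^{-1/8}.$$
Choose $a$, $\kappa$, $T$ and $\lambda$ in that order. ∎

### A.3 Proof of Lemma 3

*Reduction to cosines.* Define
$$q_t(w)=2t^2\Big(1-\cos\frac{\operatorname{Re}w}t\Big),\qquad q_t'(w)=2t\sin\frac{\operatorname{Re}w}t,\qquad\Delta(w)=16\sin^4\frac{\operatorname{Re}w}4.$$
Since $q_{2\sigma}(w)-q_\sigma(w)=\sigma^2\Delta(w/\sigma)$, every dyadic $t$ satisfies
$$(\operatorname{Re}w)^2=q_t(w)+\sum_{\sigma\ge t}\sigma^2\Delta(w/\sigma).\tag{7}$$

Apply Lemma 2 to $G(z,w)=f(z)\Delta(w)$, and enlarge $T$ so that $T\ge\delta^{-2}$. Let $J=\lceil\delta^{-2}\rceil$. Let $q$ and $q'$ be the averages of $q_t$ and $q_t'$ over $t\in\{T,2T,\dots,2^{J-1}T\}$. Put
$$\Pi=I-\theta\theta^*,\qquad w=X\Pi v,\qquad F_v(\theta)=\langle f(z)q(w)\rangle.$$
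All suprema below are over $|v|\le1$. We have $\Pi v=v$ when $v\perp\theta$, and $\sup_v|F_v|$ is $C_{T,J}$-Lipschitz on the unit ball. By (7) and (12), it suffices to prove
$$\mathbb E\sup_v|F_v(\theta)|\le C\delta+o(1),$$
and then rescale $\delta$.

*Interpolation.* Replacing $w$ by $Xv$ changes $F_v$ by at most $C|\theta^*v|$. We have $\mathbb E|\theta^*v|\le C/\sqrt d$ and $|\mathbb Ef(z_i)|\le C\lambda$. Hence $\sup_v|\mathbb EF_v|=o(1)$.

By (13), it remains to bound the expected supremum of the derivative of $F_v$ in the random direction $g$ of Appendix B. Write $a=\nabla f(z)\in\mathbb F^n$, identifying $\mathbb C$ with $\mathbb R^2$. The derivative is
$$\operatorname{Re}\,g^*X^*(a\,q(w))-\operatorname{Re}\Big[(\theta^*v)\langle f(z)(Xg)q'(w)\rangle+(g^*v)\langle f(z)z\,q'(w)\rangle\Big].\tag{8}$$

*The bracket in (8).* We have $|q_t'(w)-2\operatorname{Re}w|\le Ct^{-1/2}|w|^{3/2}$. For every $b\in\mathbb F^n$, Hölder's inequality therefore gives
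$$\sup_v|\langle b\,q_t'(w)\rangle|\le|\Pi X^*b|+|\Pi X^*\bar b|+Ct^{-1/2}\|b\|_4.$$

For $b=f(z)z$ and $b=a$, the first two terms are $o(1)$ in mean square, by Lemma 6 and $|\Pi\theta|\le1-|\theta|^2$. For $b=f(z)Xg$, the same follows from Lemma 5 conditionally on $\gamma$, because $\mathbb E\langle f(z)\rangle^2=o(1)$. In all three cases $\mathbb E\|b\|_4^2\le C$, so
$$\mathbb E\sup_v|\langle b\,q_t'(w)\rangle|^2\le C/t+o(1).\tag{9}$$
Since $\mathbb E|g|^2\le C$, the bracket contributes at most $C\delta+o(1)$.

*The first term in (8).* Condition on $\gamma$. Let $\xi$ have independent entries distributed as $Z/\sqrt d$, and put $s=\operatorname{Var}(\operatorname{Re}Z)$. For $\zeta\in\mathbb F^d$, define
$$V(\zeta)=X^*\big(a\,[1-e^{s/2}\cos(\operatorname{Re}X\zeta)]\big).$$
Then $2t^2\,\mathbb E_\xi V(\Pi v/t+\xi)=X^*(a\,q_t(w))$. Also define
$$W=\mathbb E_\xi\exp\Big(\frac d\delta\operatorname{Re}g^*V(\xi)-\frac{M^2d}{2\delta^2}|V(\xi)|^2\Big).$$
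The covariance bound on $g$ gives $\mathbb E_gW\le1$, and hence $\mathbb E\log_+W\le1$.

The law of $\Pi v/t+\xi$ has relative entropy at most $d/t^2$ with respect to that of $\xi$. Apply the variational inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\phi$. Simultaneously for all $v$, it gives
$$\operatorname{Re}g^*X^*(a\,q_t(w))\le2\delta+\frac{2t^2\delta}d\log W+\frac{M^2}\delta\,t^2\,\mathbb E_\xi|V(\Pi v/t+\xi)|^2.\tag{10}$$
The same argument applies to $-g$.

To estimate the last term, put $\alpha=\operatorname{Re}w/t$ and $\upsilon=\operatorname{Re}X\xi$. Expanding in Hermite polynomials of $\upsilon_i$ gives
$$1-e^{s/2}\cos(\alpha_i+\upsilon_i)=(1-\cos\alpha_i)+\upsilon_i\sin\alpha_i+R_i,$$
where $R_i$ contains only degrees two and higher, and $\mathbb ER_i^2\le e$. We bound the three contributions to $\mathbb E_\xi|V|^2$.

- The constant part contributes at most $C\langle(1-\cos\alpha)^2\rangle$.
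- By Lemma 5, the linear part contributes at most $C|\langle a\sin\alpha\rangle|^2+C\lambda$.
- The correlation of $\upsilon_i$ and $\upsilon_j$ is $\operatorname{Re}\rho_{ij}$, so $|\mathbb ER_iR_j|\le e|\rho_{ij}|^2$. By (D3), the remainder contributes at most
$$\frac C{n^2}\sum_{i,j}d|\rho_{ij}|^3\le C\Big(\frac dn+\frac{B^{3/4}}{\sqrt d}\Big)=o(1).$$

Therefore
$$t^2\,\mathbb E_\xi|V(\Pi v/t+\xi)|^2\le Ct^2\langle(1-\cos\alpha)^2\rangle+C|\langle a\,q_t'(w)\rangle|^2+o(1).$$
Now $t^2(1-\cos\alpha)^2=(t/2)^2\Delta(2w/t)$. By (7), the sum of these quantities over dyadic $t$ is at most $|w|^2$.

Average (10) over the $J$ values of $t$, then take the supremum over $v$, and use (9). This gives
$$\mathbb E\sup_v|\operatorname{Re}g^*X^*(a\,q(w))|\le2\delta+\frac C\delta\Big(\frac1J+\frac1T\Big)+o(1)\le C\delta+o(1).\qquad∎$$

### A.4 Proof of Lemma 4

We first construct a pointwise majorant of $D$. The function $D$ is upper semicontinuous, and $D\le4\min(|z|^2,|w|^2)$. For $z\ne0$, let $N(z,w)=(\operatorname{Im}\bar zw)^2/|z|^2$. Then $\mathbb EN(Z,w)\le|w|^2/2$.

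Fix a small $a>0$. Take a smooth radial function $\chi(z)\in[0,1]$ that equals $1$ for $2a\le|z|\le1/a$ and is supported in $a\le|z|\le2/a$.

On the support of $\chi$, we have $D-N\le a|w|^2$ whenever $w$ lies outside a suitable compact annulus that excludes $0$. This follows from Taylor expansion for small $w$, and from $D\le4|z|^2$ for large $w$. Let $\psi(w)\in[0,1]$ be continuous, equal to $1$ on that annulus, and compactly supported away from $0$. Define
$$H=\chi N+4(1-\chi)|w|^2,\qquad K=\psi\chi(D-N).$$
Then $D\le H+K+a|w|^2$.

Write $H^\circ(w)=\mathbb EH(Z,w)$, and likewise for other functions. Lemma 7 and $\mathbb E(1-\chi(Z))=O(a)$ give, with an absolute constant $C_0$,
$$H^\circ+K^\circ\le(7/8+C_0a)|w|^2.$$

The Lipschitz functions $K_j(p)=\sup_{p'}\{K(p')-j|p-p'|\}$ on $\mathbb F^2$ decrease to $K$. For large $j$, they are supported in a fixed compact set avoiding $w=0$. The continuous functions $K_j^\circ$ decrease to $K^\circ$. By compactness, some $j$ satisfies
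$$H^\circ+K_j^\circ\le(7/8+(C_0+1)a)|w|^2\qquad\text{for all }w.$$
Put $G=K_j-K_j^\circ$. For small enough $a$,
$$D\le(H-H^\circ)+G+0.88|w|^2.$$

We can write $H-H^\circ=\sum_\omega f_\omega(z)(\operatorname{Re}\omega w)^2$, where $\omega$ ranges over $\{1,\mathrm i,e^{\mathrm i\pi/4}\}\cap\mathbb F$ and each $f_\omega$ is admissible. Lemma 3, applied to the vectors $\omega v$, bounds its average by $3\delta|v|^2$.

The function $G$ satisfies the hypotheses of Lemma 2. Set $r_0=1/T$. For $0<|v|\le r_0$, choose a dyadic $\sigma\ge T$ with $1/2<\sigma|v|\le1$. Lemma 2, applied to $\sigma v$, gives $|\langle G(z,Xv)\rangle|\le4\delta|v|^2$.

Thus $\langle D(z,Xv)\rangle\le(0.88(1+\lambda)+7\delta)|v|^2$, which proves the lemma for small $\delta$ and $\lambda$. ∎

### A.5 Completing the proof

Let $r_1=\min(r_0/2,10^{-3})$. We choose $\delta$ small in terms of $r_1$, then $c$, and finally $\lambda_0$ and $d_0$. Only finitely many typical events are used, and none depends on the corruption or on $\mathcal U$. For large $d_0$, their total failure probability is at most $\exp(-d^{1/11})$.

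*Initialization.* Let $f_0(z)=\min(|z|,1)$ and $A=X^*\operatorname{diag}(f_0(z))X$. Put $\hat\theta=\theta/|\theta|$ and
$$a_0=\mathbb Ef_0(Z),\qquad a_1=\mathbb Ef_0(Z)|Z|^2>a_0.$$
Approximate $f_0-a_0$ uniformly within $\delta$ by an admissible function. Lemma 3, applied to $v$ and in the complex case also to $\mathrm iv$, shows that the compression of $A$ to $\theta^\perp$ is $a_0I+O(\delta)$. Lemma 6 gives $A\theta=a_1\theta+O(\delta)$. Since $|\theta|\ge1-\delta$ typically,
$$\|A-a_0I-(a_1-a_0)\hat\theta\hat\theta^*\|\le C\delta.\tag{11}$$

We have $|S|/n\le c$ and $\|\eta\|_2\le c$. So $|y_i-|z_i||\le\sqrt c$ outside a fraction $2c$ of the indices. Apply (14) to Lipschitz cutoffs on either side of the median of $|Z|$. For small $c$, this gives $|\nu-1|\le\delta$.

Because $\|\eta\|_\infty\le c$, it follows that $|\hat f_i-f_0(z_i)|\le C\delta$ outside $S$. Hence
$$\|X^*\operatorname{diag}(\hat f)X-A\|\le C\delta+\operatorname{lev}(S).$$
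By (11) and eigenvector perturbation, $\operatorname{dist}(\theta_0,\theta)\le C\delta\le r_1/2$. The constant spectral gap also shows that $O(\log d)$ power iterations suffice.

*Iteration.* Suppose $\operatorname{dist}(\theta_t,\theta)\le r_1$. Rotate $\theta_t$ so that $h=\theta_t-\theta$ attains this distance. Then $\theta_t$ is a positive multiple of $\theta+v$, where
$$v\perp\theta,\qquad|v|\le\frac{|h|}{1-2|h|}\le r_0.$$

Let $s=\operatorname{sgn}(X\theta_t)$ and $r^0=|z|-|X\theta_t|$, so that $|r^0|\le|Xh|$. Whatever unit values $s$ takes at zeros of $X\theta_t$, we have $||z|s-z|^2\le D(z,Xv)$. Since $r^0s=(|z|s-z)-Xh$,
$$\theta_{t+1}-\theta=(I-X^*X)h+X^*(|z|s-z)+X^*\big(s[(1-u)r-r^0]\big).$$
By (D1) and Lemma 4, the first two terms have total norm at most $\lambda|h|+\sqrt{0.9(1+\lambda)}\,|v|$.

For the last term, the choice of $u$ and the assumption $1_S\in\mathcal U$ give
$$\|(1-u)r\|_2\le\langle(1-u)r^2\rangle^{1/2}\le\|1_{S^c}r\|_2\le\|Xh\|_2+\|\eta\|_2.$$
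Moreover,
$$(1-u)r-r^0=1_S(1-u)(r-r^0)+(1-u)\eta-ur^0.$$
By Cauchy–Schwarz, $|X^*(u'b)|\le\sqrt{\operatorname{lev}(u')}\,\|b\|_2$ for every $u'\in[0,1]^n$. Apply this with $u'=1_S$ and $u'=u$. The last term then has norm at most $3\sqrt c\,\|Xh\|_2+2\|\eta\|_2$.

For small $c$ and $\lambda_0$, we conclude that
$$\operatorname{dist}(\theta_{t+1},\theta)\le0.96\operatorname{dist}(\theta_t,\theta)+2\|\eta\|_2.$$
If $50c\le r_1$, the iterates stay within distance $r_1$, and (2) follows by induction. An additive error in the trimming objective adds at most its square root to this recursion, which justifies Remark 2. ∎

## Appendix B: Auxiliary Lemmas

We use two standard Gaussian inequalities (Pisier, 1986). First, if $F$ is real-valued and $\Lambda$-Lipschitz on the unit ball, then
$$\mathbb P(|F(\theta)-\mathbb EF(\theta)|>t)\le2\exp\Big(-\frac{dt^2}{CM^2\Lambda^2}\Big).\tag{12}$$

Second, let $\gamma'$ be an independent copy of $\gamma$, and let $g=\mathrm D\Phi(\gamma)\gamma'$. Given $\gamma$, the vector $g$ is a centered Gaussian with real covariance at most $(M^2/d)I$. The Maurey–Pisier inequality states that, for a smooth finite-dimensional map $F$ and a convex function $\Psi$,
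$$\mathbb E\Psi\big(F(\theta)-\mathbb EF(\theta)\big)\le\mathbb E\Psi\big(\tfrac\pi2\mathrm DF(\theta)[g]\big).\tag{13}$$
It extends to suprema over $v$ by taking limits of finite sets.

By symmetry and (12), each $z_i$ is subgaussian with constant $CM$. For every fixed Lipschitz function $\phi$, the Wasserstein assumption and (12) give
$$\langle\phi(z)\rangle=\mathbb E\phi(Z)+o(1),\qquad|\theta|=1-o(1).\tag{14}$$
Both statements hold in mean square, and typically with any fixed tolerance. For the second, use $|\theta|\le1$ and $(1+\lambda)|\theta|^2\ge\langle\min(|z|^2,R)\rangle$ with $R$ large.

**Lemma 5.** Let $\xi\in\mathbb F^d$ be centered with real covariance at most $(M^2/d)I$. Let $\alpha,\beta\in\mathbb F^n$ be fixed, with $\beta=0$ if $\mathbb F=\mathbb R$. Then
$$\mathbb E\big|X^*(\alpha X\xi+\beta\overline{X\xi})-\langle\alpha\rangle\xi\big|^2\le C\lambda(\|\alpha\|_2^2+\|\beta\|_2^2).$$

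*Proof.* The vector equals $A_1\xi+A_2\bar\xi$, where
$$A_1=\frac1n\sum_i\alpha_i(x_ix_i^*-I),\qquad A_2=\frac1n\sum_i\beta_ix_ix_i^\top.$$
By (D2),
$$\|A_1\|_F^2=\frac{d^2}{n^2}\sum_{i,j}\bar\alpha_i\alpha_j\big(|\rho_{ij}|^2-\tfrac1d\big)\le d\lambda\|\alpha\|_2^2,$$
$$\|A_2\|_F^2=\frac{d^2}{n^2}\sum_{i,j}\bar\beta_i\beta_j\rho_{ij}^2\le d\lambda\|\beta\|_2^2.$$
The covariance bound completes the proof. ∎

**Lemma 6.** Let $b:\mathbb F\to\mathbb F$ be smooth and odd, with bounded first and second derivatives. Put $m_b=\mathbb E[b(Z)\bar Z]$. Then $X^*b(z)-m_b\theta=o(1)$ in mean square, and typically with any fixed tolerance.

*Proof.* The vector is an odd function of $\theta$, so its mean is zero. Write $\mathrm Db(z)[w]=\alpha(z)w+\beta(z)\bar w$, with $\beta=0$ in the real case. Gaussian integration by parts gives $\mathbb E\alpha(Z)=m_b$. By (13), Lemma 5 and (14), the mean square is at most
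$$C\,\mathbb E\big|X^*(\alpha(z)Xg+\beta(z)\overline{Xg})-m_bg\big|^2\le C\lambda+C\,\mathbb E|\langle\alpha(z)\rangle-m_b|^2=o(1).$$
The norm of the vector is $C$-Lipschitz in $\theta$, so (12) gives the second claim. ∎

**Lemma 7.** For every $w\in\mathbb F$, $\mathbb ED(Z,w)\le\frac78|w|^2$.

*Proof.* In the real case, with $\varphi$ the Gaussian density,
$$\mathbb ED=4\int_0^{|w|}z^2\varphi(z)\,dz\le2\varphi(1)w^2<w^2/2.$$

In the complex case, condition on $|Z|$. Then $\zeta=w/Z$ has a uniform phase and a fixed modulus $r$. The conditional mean of $D/|w|^2$ is $2(1-m(r))/r^2$, where $m(r)=\mathbb E\operatorname{sgn}(1+\zeta)$.

For $r<1$, expanding $(1+\zeta)^{1/2}(1+\bar\zeta)^{-1/2}$ gives
$$m(r)=\sum_{k\ge0}\binom{1/2}k\binom{-1/2}kr^{2k}.$$
All terms with $k\ge1$ are negative. So $2(1-m(r))/r^2$ increases to its value at $r=1$, which is $2-4/\pi<7/8$.

For $r>1$, the corresponding expansion in $1/\zeta$ has positive terms:
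$$m(r)=\sum_{k\ge0}\binom{1/2}{k+1}\binom{-1/2}kr^{-2k-1}\ge\frac1{2r}+\frac1{16r^3}.$$
With $x=1/r$, the conditional mean is at most $2x^2-x^3-x^5/8$. This increases on $[0,1]$ to $7/8$. ∎

## Appendix C: Proof of Theorem 2

The iteration in A.5 uses only $\|\eta\|_2$, so it suffices to treat the initialization.

Choose $R$ with $\mathbb Ef_0(Z)\min(|Z|^2,R)\ge a_1-\delta$. The median argument in A.5 also uses only $\|\eta\|_2$. With a smaller tolerance and a smaller $c$, it gives $\|\hat f-f_0(z)\|_1\le\delta/R$.

By (11), every feasible $W$ satisfies
$$\Xi(W)\le\operatorname{tr}(AW)+\delta\le a_0+(a_1-a_0)\hat\theta^*W\hat\theta+C\delta.$$
By (14) and $|\theta|\le1$,
$$\Xi(\hat\theta\hat\theta^*)\ge\langle f_0(z)\min(|z|^2,R)\rangle-\delta\ge a_1-3\delta.$$
Any maximizer, even one accurate only to within $\delta$, therefore has $\hat\theta^*W\hat\theta\ge1-C\delta$. Its leading eigenvector is within $C\sqrt\delta$ of $\hat\theta$ up to phase. This proves the first claim.

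For the second claim, let $K\nu$ be the cap, where $K=C\sqrt{\log(1/\epsilon)}$. Typically $\nu\in[1/2,2]$. Treat all errors in the capped data as noise, with $S=\emptyset$. Then
$$\|\eta\|_2\le3K\sqrt\epsilon+\|(|z|-K/2)_+\|_2.$$
For large $C$, the last term has mean at most $\sqrt\epsilon$, by the subgaussian tails of the $z_i$. It is $2$-Lipschitz in $\theta$. By (12), it is at most $2\sqrt\epsilon$ except with probability $2\exp(-d^{1/4}/C)$. The first claim now applies. ∎

## Appendix D: Proofs of the Propositions

### D.1 Proof of Proposition 1

1. A unit vector attaining $\operatorname{lev}(S)=1$ satisfies $\|1_{S^c}Xv\|_2=0$.
2. Let $v$ be the indicator of the multiples of $p$ in $\mathbb Z_{p^2}$. Then $x_{l,j}^*v=\sum_{t=0}^{p-1}e^{-2\pi\mathrm ijt/p}$, which vanishes unless $p\mid j$. So $Xv$ is supported on $Lp=n/\sqrt d$ indices.
3. Every entry of every covariate has modulus one. ∎

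### D.2 Proof of Proposition 2

*Part 1.* Each pattern is an orthogonal basis, so $X^*X=I$. For $l\ne l'$, completing the square in the Gauss sum gives
$$\rho_{(l,j),(l',j')}=\frac{\omega_{l,l'}}{\sqrt d}\exp\big(-2\pi\mathrm i\,[4(l'-l)]^{-1}(j'-j)^2/d\big),$$
where $|\omega_{l,l'}|=1$ and the inverse is taken modulo $d$. Thus (D3) holds with $B=1$. The matrix $(|\rho_{ij}|^2-1/d)$ is block diagonal with blocks $I-\mathbf1\mathbf1^\top/d$, so its norm is $1$. These conclusions hold for any mutually unbiased bases.

Each off-diagonal block of $(\rho_{ij}^2)$ is circulant. Its eigenvalues are normalized Gauss sums of modulus $d^{-1/2}$. Hence $\|(\rho_{ij}^2)\|\le1+L/\sqrt d$.

*Part 2.* We use Theorem 4.6.1 of Vershynin (2018). It states that the singular values of a $k\times d$ matrix with independent centered isotropic subgaussian rows lie in $\sqrt k\pm C(\sqrt d+t)$, with probability at least $1-2e^{-t^2}$. This gives (D1).

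Given $x_j$, the variables $d^2\rho_{ij}^4$ with $i\ne j$ are independent, with mean at most $3$ and bounded fourth moment. Their average exceeds $4$ with probability $O(n^{-2})$. A union bound gives (D3).

The matrix in (D2) has diagonal $(d-1)/n$. Its off-diagonal part $E$ has entries
$$E_{ij}=\frac1{nd}\operatorname{tr}\big[(x_ix_i^\top-I)(x_jx_j^\top-I)\big].$$
For both distributions, $\operatorname{Var}(x^\top Hx)\le2\|H\|_F^2$. So the covariance operator $\Gamma$ of $xx^\top$ has norm at most $2$ and rank at most $d^2$.

In $\mathbb E\operatorname{tr}E^4$, tuples of distinct indices contribute at most $\operatorname{tr}\Gamma^4/d^4\le16/d^2$. The other $O(n^3)$ tuples contribute $O(1/n)$ by Hölder's inequality. Markov's inequality gives (D2).

*Part 3.* Let $\xi$ have independent entries distributed as $Z/\sqrt d$, and take $\theta=\xi/\max(1,|\xi|)$. Projection onto the ball is $1$-Lipschitz. Also $x_i^*\xi$ has the law of $Z$, and $\mathbb E|x_i^*(\theta-\xi)|=O(d^{-1/2})$.

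*Part 4.* Generate the phases as $\exp(2\pi\mathrm iF(\gamma_s))$, where $F$ is the Gaussian distribution function. This map is $\sqrt{2\pi}$-Lipschitz. Each $x_i^*\theta$ is a sum of independent circularly symmetric terms, with total variance $1$ and moduli at most $K/\sqrt d$. Lindeberg's theorem and the bounded second moment give Wasserstein convergence to $Z$, uniformly over $i$, the design and the fixed vector. ∎

### D.3 Proof of Proposition 3

*Part 1.* We have $\operatorname{lev}(S)=\frac dn\|(\rho_{ij})_{i,j\in S}\|$. Bound this norm by the largest absolute row sum. Then apply Hölder's inequality with (D3), or use $|\rho_{ij}|\le d^{-1/2}$ for $i\ne j$ in design (1). Each whole pattern contributes $I/L$ to $X^*X$.

*Part 2.* Put $b=1_S-p$. It suffices to show that $\sup_{|v|\le1}|\langle b(\operatorname{Re}Xv)^2\rangle|$ is typically small. Use (7) with $t=T$.

For the sum over $\sigma\ge T$, the proof of Lemma 2 applies with $G_i$ equal to $b_i$ times the truncated function $\Delta$. Its only probabilistic input is (6). Here (6) follows from Hoeffding's inequality, since a thin vector gives at most $C_{a,\kappa}n/\sigma^2$ independent centered terms of size $O(\sigma^2/n)$, and $n\ge d$.

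The function $q_T$ is $2T$-Lipschitz, vanishes at zero and is bounded by $4T^2$. Symmetrization and contraction give
$$\mathbb E\sup_{|v|\le1}|\langle b\,q_T(Xv)\rangle|\le CT\sqrt{d/n}=o(1).$$
The bounded-differences inequality turns this into a typical bound.

*Part 3.* Apply the singular-value bound from D.2 with $t^2=d+k\log(en/k)$, and take a union bound over all sets of size $k$. ∎
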